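# Conditioning of functions of real nonnormal matrices: Two-sided resolvent bounds and a sharp estimate for the level-2 condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We relate the level-2 condition number of $f(A)$ to the ordinary condition number without assuming that $A$ is Hermitian or normal. We work in the Frobenius norm, with a real $n\times n$ matrix $A$ at distance $\delta>0$ from the matrices having an eigenvalue in $(-\infty,0]$. For a class of functions containing the logarithm, fractional powers and all Stieltjes functions, we prove $\operatorname{cond}^{[2]}\le 2n^{1/4}\operatorname{cond}/\delta$ and show that the order $n^{1/4}$ is optimal. The analogous bounds for Fréchet derivatives of order three and higher do not depend on $n$. For the logarithm we deduce $\operatorname{cond}^{[2]}\le 4n^{1/4}\operatorname{cond}^2$, where the factor must grow at least like $n^{1/12}$. For complex matrices, already of size $4\times4$, no function of the condition number of the logarithm bounds its level-2 condition number. In the real case we also obtain non-asymptotic perturbation bounds, and a condition estimate that needs one function evaluation and is always correct within a factor $n$.

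## 1. Introduction

Logarithms and fractional powers of matrices are needed in control theory, for Markov models and in many other settings where the data are real but not symmetric [1]. The accuracy attainable in computing such a function $f(A)$ is governed by its Fréchet derivatives $L_f^{(k)}(A,E_1,\dots,E_k)$. We measure these by

$$\|L_f^{(k)}(A)\|=\max_{\|E_1\|_F=\dots=\|E_k\|_F=1}\|L_f^{(k)}(A,E_1,\dots,E_k)\|_F,$$

with complex directions $E_i$. The absolute condition number is $\operatorname{cond}(f,A)=\|L_f^{(1)}(A)\|$. Its own sensitivity is the *level-2 condition number*

$$\operatorname{cond}^{[2]}(f,A)=\lim_{\varepsilon\to0}\ \sup_{\|Z\|_F\le\varepsilon}\frac{|\operatorname{cond}(f,A+Z)-\operatorname{cond}(f,A)|}{\varepsilon},$$

and the triangle inequality gives

$$\operatorname{cond}^{[2]}(f,A)\le\|L_f^{(2)}(A)\|. \tag{1}$$

Demmel [2] found that for several basic problems the condition number controls both the distance to the nearest ill-posed problem and its own sensitivity; see also [3, 4]. Higham and Relton [5] studied the second of these relations for matrix functions. They determined it for the inverse and for the exponential of a normal matrix, proved a lower bound for Hermitian matrices, and examined the general case numerically. Schweitzer [6] used resolvent integrals to compute the level-2 condition number for Stieltjes and related functions of Hermitian positive definite matrices, and asked for formulas or bounds for other classes. For positive definite arguments, operator norms of the derivatives of operator monotone functions had been found in [7]. The later work [8] treats structured perturbations by means of Kronecker forms. For nonnormal $A$, first derivatives can be bounded through the numerical range [9], but for the functions above this requires the numerical range to avoid the branch cut.

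In this paper we treat every real matrix without eigenvalues in $(-\infty,0]$, for the function class defined in Section 2.1. Let $\delta(A)$ be the distance from $A$ to the matrices that have such an eigenvalue. Our main result, Theorem 7, is

$$\operatorname{cond}^{[2]}(f,A)\le 2n^{1/4}\,\frac{\operatorname{cond}(f,A)}{\delta(A)},\qquad \|L_f^{(k)}(A)\|\le k!\,\frac{\operatorname{cond}(f,A)}{\delta(A)^{k-1}}\quad(k\ge3).$$

The order $n^{1/4}$ cannot be lowered. For the logarithm we also prove $\delta(A)\ge 1/(2\operatorname{cond}(\log,A))$, and hence

$$\operatorname{cond}^{[2]}(\log,A)\le4n^{1/4}\operatorname{cond}(\log,A)^2. \tag{2}$$

Thus both of Demmel's relations hold for the logarithm of a real matrix. For complex matrices, (2) fails with any constant in place of $4n^{1/4}$ when $n=4$. For real matrices the best factor in (2) grows at least like $n^{1/12}$; we do not determine its exact order.

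Section 2 shows that resolvent integrals give lower as well as upper bounds for the condition number of a real matrix. Section 3 contains the main result and the resulting perturbation bounds. The extremal real matrices and the complex counterexample are constructed in Section 4, and Section 5 lists what remains open.

## 2. Resolvent integrals and the condition number of a real matrix

We first fix the class of functions. We then bound the condition number from both sides and compare it with the distance to ill-posedness.

### 2.1. The integral representation

Let $\mathcal F$ consist of the functions $f$ analytic on $\mathbb C\setminus(-\infty,0]$ with

$$f'(z)=\pm\int_0^\infty\frac{d\mu(t)}{(z+t)^2},$$

where $\mu$ is a nonzero positive measure on $[0,\infty)$ and $\int(1+t)^{-2}d\mu(t)<\infty$. The class contains the nonconstant Stieltjes functions $g(z)=\int(z+t)^{-1}d\nu(t)$, with $\mu=\nu$, and the nonconstant functions $zg(z)$, with $d\mu=t\,d\nu$. It also contains

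$$\log z\quad(d\mu=dt)\qquad\text{and}\qquad z^\alpha,\ \ 0<|\alpha|<1\quad\Big(d\mu=\frac{|\sin\pi\alpha|}{\pi}\,t^\alpha dt\Big).$$

We call $A\in\mathbb C^{n\times n}$ *admissible* if it has no eigenvalue in $(-\infty,0]$. For such $A$ put

$$R=R(t)=(A+tI)^{-1},\qquad \delta(A)=\min_{t\ge0}\sigma_{\min}(A+tI)=\Big(\max_{t\ge0}\|R(t)\|_2\Big)^{-1}.$$

By the Eckart–Young theorem, $\delta(A)$ is the distance to the inadmissible matrices in both the spectral norm $\|\cdot\|_2$ and the Frobenius norm. If $A$ is real, this distance is attained by a real perturbation. When $f$ and $A$ are fixed, we abbreviate $\kappa=\operatorname{cond}(f,A)$ and $\delta=\delta(A)$.

We have

$$f(A)=f(1)I\pm\int\big((1+t)^{-1}I-R(t)\big)\,d\mu(t). \tag{3}$$

Since $\|R(t)\|_2=O((1+t)^{-1})$ locally uniformly in $A$, we may differentiate under the integral. This gives the representation of [6, Corollary 3 and Theorem 4],

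$$L_f^{(k)}(A,E_1,\dots,E_k)=\pm(-1)^{k-1}\sum_{\psi}\int RE_{\psi(1)}R\cdots E_{\psi(k)}R\,d\mu, \tag{4}$$

where $\psi$ runs over the permutations of $\{1,\dots,k\}$. By duality,

$$\|L_f^{(k)}(A)\|\le k!\max_{\|E_0\|_F=\dots=\|E_k\|_F=1}\int|\operatorname{tr}(E_0RE_1R\cdots E_kR)|\,d\mu. \tag{5}$$

### 2.2. Two-sided bounds

Taking norms inside (4) ignores any cancellation in the integral. For real $A$ there are directions in which no cancellation occurs.

**Lemma 1.** *Let $f\in\mathcal F$ and let $A$ be real and admissible. For all complex matrices $B,C$ of compatible sizes,*

$$\int\|BRC\|_F^2\,d\mu\le\kappa\,\|B\|_F^2\|C\|_F^2.$$

*Proof.* Let $u,v\in\mathbb C^n$. As $R$ is real, (4) gives

$$u^*L_f^{(1)}(A,vu^T)\,\bar v=\pm\int(u^*Rv)(u^TR\bar v)\,d\mu=\pm\int|u^*Rv|^2d\mu.$$

The left side has modulus at most $\kappa\|u\|_2^2\|v\|_2^2$. Now sum over the rows $u^*$ of $B$ and the columns $v$ of $C$. ∎

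Combined with a standard Christoffel function argument, the same positivity shows that the triangle inequality loses little in any odd order.

**Theorem 2.** *Let $f\in\mathcal F$, let $A\in\mathbb R^{n\times n}$ be admissible, and let $k=2q-1$ be odd. Then*

$$\frac{k!}{qn}\int\|R\|_2^{k+1}d\mu\le\|L_f^{(k)}(A)\|\le k!\int\|R\|_2^{k+1}d\mu.$$

*In particular, $\frac1n\int\|R\|_2^2\,d\mu\le\operatorname{cond}(f,A)\le\int\|R\|_2^2\,d\mu$.*

*Proof.* The upper bound follows from (4). For real unit vectors $u,v$ let $y(t)=u^TR(t)v$. Choosing all $E_i=vu^T$ in (4) gives

$$k!\int y^{2q}\,d\mu\le\|L_f^{(k)}(A)\|.$$

The function $y^q$ is a real polynomial of degree at most $q(n-1)$ divided by $\det(A+tI)^q$. Such functions span a subspace of $L^2(\mu)$ of dimension $N\le qn$. Let $\phi_1,\dots,\phi_N$ be a real orthonormal basis of it. By the Cauchy–Schwarz inequality,

$$y(t)^{2q}\le\frac{\|L_f^{(k)}(A)\|}{k!}\sum_{i=1}^N\phi_i(t)^2\qquad\text{for $\mu$-almost all }t.$$

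The supremum over a countable dense set of pairs $(u,v)$ turns the left side into $\|R(t)\|_2^{2q}$. Integrating proves the lower bound. ∎

The usual estimators [10, 11] are power-type methods, which approach the norm of the derivative from below. Theorem 2 yields an upper estimate of guaranteed quality. It parallels the use of a single Lyapunov solve to assess the conditioning of the Lyapunov equation [12].

**Corollary 3.** *Let $f\in\mathcal F$, let $A\in\mathbb R^{n\times n}$ be admissible, and let $\beta$ be the spectral norm of the upper right block of*

$$f\left(\begin{bmatrix}A^T&I\\0&A\end{bmatrix}\right).$$

*Then $\kappa\le\beta\le n\kappa$, and $\|L_f^{(k)}(A)\|\le k!\,\beta\,\delta^{1-k}$ for all $k\ge1$.*

*Proof.* By (3), the block equals $\pm W$ with $W=\int R^TR\,d\mu$. Theorem 2 gives $\beta\le\int\|R\|_2^2d\mu\le n\kappa$. For $\|E\|_F=1$ we have $\int\|RE\|_F^2d\mu=\operatorname{tr}(E^*WE)\le\beta$. The integrand in (5) is at most $\delta^{1-k}\|RE_0\|_F\|RE_1\|_F$, so the Cauchy–Schwarz inequality gives the bound on $\|L_f^{(k)}(A)\|$. Its case $k=1$ is $\kappa\le\beta$. ∎

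### 2.3. The distance to ill-posedness

If $\mu$ has a density that is not too small, Lemma 1 also controls the resolvent pointwise. A related passage from weak integral bounds to uniform bounds is known for semigroups [13].

**Theorem 4.** *Let $A$ be real and admissible. Then*

$$\frac1{2\delta}\le\operatorname{cond}(\log,A)\le\frac{3\|A\|_2}{\delta^2}.$$

*For $0<\alpha<1$ we have $\operatorname{cond}(z^\alpha,A)\ge c_\alpha\delta^{\alpha-1}$, where $c_\alpha=\frac{\sin\pi\alpha}{\pi}\int_0^1s^\alpha(1+s)^{-2}ds$.*

*Proof.* Choose $t_0\ge0$ with $\|R(t_0)\|_2=1/\delta$, and real unit vectors with $R(t_0)v=u/\delta$. For $0\le s<\delta$ put $C=sR(t_0)$, $c=\|C\|_2=s/\delta$ and $y=(I+C)^{-1}u$. Then $R(t_0+s)v=y/\delta$. Substituting $u=y+Cy$ gives

$$(1+c)\,u^Ty-\|u\|_2^2=c\|y\|_2^2-(1-c)\,y^TCy-\|Cy\|_2^2\ge0.$$

Hence $u^TR(t_0+s)v\ge1/(\delta+s)$. By Lemma 1,

$$\operatorname{cond}(\log,A)\ge\int_0^\delta\frac{ds}{(\delta+s)^2}=\frac1{2\delta}.$$

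The bound for $z^\alpha$ follows in the same way, using $(t_0+s)^\alpha\ge s^\alpha$.

For the upper bound, use $\|R(t)\|_2\le1/\delta$ for $t\le\|A\|_2+\delta$, and $\|R(t)\|_2\le1/(t-\|A\|_2)$ for larger $t$. This gives $\int\|R\|_2^2dt\le(\|A\|_2+2\delta)/\delta^2$, and $\delta\le\|A\|_2$. ∎

## 3. The level-2 condition number of functions of real matrices

For comparison, we recall what is known in the positive definite case.

**Theorem 5** (Corollary 8 in [6]). *Let $f$ be a Stieltjes function, or $z$ times a Stieltjes function. Let $A$ be Hermitian positive definite with a simple smallest eigenvalue $\lambda_{\min}$. Then $\operatorname{cond}^{[2]}(f,A)=|f''(\lambda_{\min})|$.*

In that setting $\delta=\lambda_{\min}$ and $\kappa=|f'(\lambda_{\min})|$, so that $\operatorname{cond}^{[2]}(f,A)\le2\kappa/\delta$. For general real $A$, Corollary 3 gives this inequality with an additional factor $n$. To find the correct factor we need two estimates in terms of the Schatten norm $\|B\|_{S_4}=\|B^*B\|_F^{1/2}$. The first uses the rearrangement of Kronecker products from [14].

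**Lemma 6.** *Let $f\in\mathcal F$, let $A\in\mathbb R^{n\times n}$ be admissible, and let $B,C\in\mathbb C^{n\times n}$ satisfy $\|B\|_{S_4}=\|C\|_{S_4}=1$. Then*

$$\int\|BRC\|_F^2\,d\mu\le\sqrt n\,\kappa,\qquad\int\|BRC\|_{S_4}^4\,d\mu\le\frac{\kappa}{\delta^2}.$$

*Proof.* Let $X(t)=BR(t)C$ and

$$\Gamma=\int\operatorname{vec}(X)\operatorname{vec}(X)^*\,d\mu.$$

Each $R(t)$ is a polynomial in $A$, so $X(t)$ lies in the span of $BA^jC$, $0\le j<n$. Thus $\Gamma$ is positive semidefinite of rank at most $n$, and

$$\int\|X\|_F^2\,d\mu=\operatorname{tr}\Gamma\le\sqrt n\,\|\Gamma\|_F.$$

The entries of $\Gamma$ are a rearrangement of those of $\int X^*\otimes X\,d\mu$. Because $R^*=R^T$, the latter matrix equals

$$(C^*\otimes B)\,K\,(B^*\otimes C),\qquad K=\int R^T\otimes R\,d\mu.$$

Up to sign, $K$ is the Kronecker matrix of $L_f^{(1)}(A,\cdot)$, so $\|K\|_2=\kappa$. Hölder's inequality for Schatten norms now gives

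$$\|\Gamma\|_F\le\|C^*\otimes B\|_{S_4}\,\kappa\,\|B^*\otimes C\|_{S_4}=\kappa.$$

For the second estimate put $M=B^*B$ and $N=CC^*$, both of Frobenius norm one. Then

$$\|BRC\|_{S_4}^4=\operatorname{tr}\big((MRNR^*)^2\big)\le\|MRNR^*\|_F^2\le\delta^{-2}\|MRN\|_F^2.$$

Integrate and apply Lemma 1. ∎

We can now prove the main result.

**Theorem 7.** *Let $f\in\mathcal F$ and let $A\in\mathbb R^{n\times n}$ be admissible. Then*

$$\operatorname{cond}^{[2]}(f,A)\le\|L_f^{(2)}(A)\|\le2n^{1/4}\,\frac{\operatorname{cond}(f,A)}{\delta(A)} \tag{6}$$

*and*

$$\|L_f^{(k)}(A)\|\le k!\,\frac{\operatorname{cond}(f,A)}{\delta(A)^{k-1}}\qquad(k\ge3). \tag{7}$$

*Proof.* In view of (1), it suffices to estimate the integral in (5).

For $k\ge3$, group the factors as $(E_0RE_1)\,R\,(E_2RE_3)\,R\,(E_4R)\cdots(E_kR)$. The modulus of the trace is at most

$$\delta^{1-k}\,\|E_0RE_1\|_F\,\|E_2RE_3\|_F.$$

By the Cauchy–Schwarz inequality and Lemma 1, the integral of this is at most $\kappa\delta^{1-k}$.

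For $k=2$, use singular value decompositions to write $E_i=C_iB_i$ with $\|B_i\|_{S_4}=\|C_i\|_{S_4}=1$. Put $X_0=B_0RC_1$, $X_1=B_1RC_2$ and $X_2=B_2RC_0$. Then

$$|\operatorname{tr}(E_0RE_1RE_2R)|=|\operatorname{tr}(X_0X_1X_2)|\le\|X_0\|_F\|X_1\|_{S_4}\|X_2\|_{S_4}.$$

Hölder's inequality in $t$ with exponents $2,4,4$, together with Lemma 6, bounds the integral by

$$(\sqrt n\,\kappa)^{1/2}(\kappa/\delta^2)^{1/4}(\kappa/\delta^2)^{1/4}=n^{1/4}\kappa/\delta.\qquad∎$$

Equality holds in (7) for $f(z)=1/z$ and $A=I$. The sharpness of (6) is proved in Section 4. Inserting Theorem 4 into Theorem 7 eliminates $\delta$.

**Corollary 8.** *Let $A\in\mathbb R^{n\times n}$ be admissible. Then*

$$\operatorname{cond}^{[2]}(\log,A)\le4n^{1/4}\operatorname{cond}(\log,A)^2,$$

$$\|L_{\log}^{(k)}(A)\|\le2^{k-1}k!\operatorname{cond}(\log,A)^k\qquad(k\ge3),$$

*and, for $0<\alpha<1$,*

$$\operatorname{cond}^{[2]}(z^\alpha,A)\le2c_\alpha^{-1/(1-\alpha)}\,n^{1/4}\operatorname{cond}(z^\alpha,A)^{\frac{2-\alpha}{1-\alpha}}.$$

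The exponents of the condition numbers are forced, as positive scalars $A$ show.

Corollary 3 and Theorem 4 also give the computable bound $\operatorname{cond}^{[2]}(\log,A)\le4\beta^2$. It requires one logarithm of order $2n$ and one spectral norm, hence $O(n^3)$ operations. The bound through the second Kronecker form [5] requires $O(n^7)$.

Since Theorem 7 covers all derivatives, it also tells us when first-order perturbation theory can be trusted.

**Corollary 9.** *Let $f\in\mathcal F$, let $A\in\mathbb R^{n\times n}$ be admissible, and let $E\in\mathbb C^{n\times n}$ satisfy $\eta:=\|E\|_F/\delta<1$. Then*

$$\|f(A+E)-f(A)-L_f^{(1)}(A,E)\|_F\le\frac{n^{1/4}\eta}{1-\eta}\,\kappa\|E\|_F,$$

$$|\operatorname{cond}(f,A+E)-\kappa|\le n^{1/4}\big((1-\eta)^{-2}-1\big)\kappa.$$

*In particular, if $\varepsilon:=\operatorname{cond}(\log,A)\|E\|_F<1/2$, then $A+E$ is admissible and*

$$\|\log(A+E)-\log A\|_F\le\varepsilon+\frac{2n^{1/4}\varepsilon^2}{1-2\varepsilon}.$$

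*Proof.* The matrix $A+zE$ is admissible for $|z|<1/\eta$. Therefore the series

$$f(A+E)=f(A)+\sum_{k\ge1}\frac{L_f^{(k)}(A,E,\dots,E)}{k!},\qquad L_f^{(1)}(A+E,\cdot)=\sum_{k\ge1}\frac{L_f^{(k)}(A,\cdot,E,\dots,E)}{(k-1)!} \tag{8}$$

converge. By Theorem 7, their $k$th terms for $k\ge2$ have norms at most $n^{1/4}\kappa\|E\|_F\eta^{k-1}$ and $n^{1/4}\kappa k\eta^{k-1}$, respectively. Summing gives the first two claims. For the logarithm, Theorem 4 gives $\eta\le2\varepsilon$. ∎

**Remark 10.** Suppose that $A$ is admissible, possibly complex, and that $A^*=UAU^*$ for a unitary $U$. This covers Hermitian matrices and real Toeplitz matrices. With $M=B^*B$ and $N=CC^*$,

$$\int\|BRC\|_F^2\,d\mu=\big|\operatorname{tr}\big(U^*M\,L_f^{(1)}(A,NU)\big)\big|\le\kappa\|M\|_F\|N\|_F.$$

Hence Lemma 1 holds, and so does Lemma 6 without the factor $\sqrt n$. For these matrices Theorem 7 is valid with $1$ in place of $n^{1/4}$. ⋄

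**Remark 11.** For $-1<\alpha<0$ the distance cannot be eliminated from (6). Take the real normal $2\times2$ matrix with eigenvalues $\lambda=-t+i\epsilon$ and $\bar\lambda$. For large $t$ and $\epsilon$ near $t^\alpha$, the condition number of $z^\alpha$ is $|\operatorname{Im}\lambda^\alpha|/\epsilon$. At $\epsilon=t^\alpha$ this tends to $|\sin\pi\alpha|$ as $t\to\infty$, while its derivative with respect to $\epsilon$ is unbounded.

The square root, on the other hand, is elementary. Write $L=L_{z^{1/2}}^{(1)}(A,\cdot)$. Differentiating $X^2=A$ twice shows that the second derivative is $-L\big(L(E)L(Z)+L(Z)L(E)\big)$. So $\operatorname{cond}^{[2]}\le2\operatorname{cond}^3$ for every admissible complex $A$. ⋄

## 4. Sharpness of the bounds

In this section $f=\log$. We show that the factor $n^{1/4}$ in (6) is needed, and that (2) depends on $A$ being real. A large second derivative does not by itself imply a large level-2 condition number, so both constructions use the following lemma.

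**Lemma 12.** *Let $\|Z\|_F=1$ and let $A+\theta Z$ be admissible for $0\le\theta\le\theta_0$. Suppose that $\operatorname{cond}(\log,A)\le\kappa_0$ and $\operatorname{cond}(\log,A+\theta_0Z)\ge2\kappa_0$. Then some $\widehat A=A+\theta Z$ with $0<\theta<\theta_0$ satisfies*

$$\operatorname{cond}(\log,\widehat A)\le2\kappa_0,\qquad\operatorname{cond}^{[2]}(\log,\widehat A)\ge\kappa_0/\theta_0.$$

*Proof.* The function $\varphi(\theta)=\operatorname{cond}(\log,A+\theta Z)$ is Lipschitz. Let $\theta_1\le\theta_0$ be the first point where it equals $2\kappa_0$. Since $\int_0^{\theta_1}\varphi'\ge\kappa_0$, there is $\theta\in(0,\theta_1)$ at which $\varphi'$ exists and is at least $\kappa_0/\theta_0$. The level-2 condition number at that point is at least $\varphi'(\theta)$. ∎

Our matrices will be diagonalizable, $A=\sum_\lambda\lambda P_\lambda$, with spectral projectors $P_\lambda$. Inserting $R=\sum_\lambda P_\lambda/(\lambda+t)$ into (4) gives the familiar divided difference formulas

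$$\begin{aligned}L_{\log}^{(1)}(A,E)&=\sum\log[\lambda,\lambda']\,P_\lambda EP_{\lambda'},\\ L_{\log}^{(2)}(A,E,Z)&=\sum\log[\lambda,\lambda',\lambda'']\,\big(P_\lambda EP_{\lambda'}ZP_{\lambda''}+P_\lambda ZP_{\lambda'}EP_{\lambda''}\big).\end{aligned} \tag{9}$$

### 4.1. Dependence on the dimension for real matrices

**Theorem 13.** *There is an absolute constant $c>0$ such that, for infinitely many $n$, some admissible $\widehat A\in\mathbb R^{n\times n}$ satisfies both*

$$\operatorname{cond}^{[2]}(\log,\widehat A)\ge c\,n^{1/4}\,\frac{\operatorname{cond}(\log,\widehat A)}{\delta(\widehat A)}\qquad\text{and}\qquad\operatorname{cond}^{[2]}(\log,\widehat A)\ge c\,n^{1/12}\operatorname{cond}(\log,\widehat A)^2.$$

The construction combines three diagonal scalings of a real normal matrix and its transpose. The first derivative couples the three blocks only in pairs, and the scalings keep each pair under control. The second derivative couples all three.

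*Proof.* Let $s$ be a large integer and $r=s^6$. Choose a prime $p$ with $3r\le p\le6r$, and put $\mathbb G=\mathbb Z_p^2$ and $m=p^2$. Then

$$9s^{12}\le m\le36s^{12}.$$

Let $\Omega=\{(a,a^2):0\le a<3r\}\subset\mathbb G$, a Sidon set of the type introduced in [15]. Since $p$ is odd:

- for $h\ne0$, the equation $g-g'=h$ has at most one solution $(g,g')\in\Omega^2$;
- for every $h$, the equation $g+g'=h$ has at most two such solutions.

Split $\Omega$ into three sets $\Omega_1,\Omega_2,\Omega_3$ of size $r$.

Index the coordinates of $\mathbb C^{2m}$ by $(g,\epsilon)\in\mathbb G\times\{0,1\}$. With $\omega=e^{2\pi i/p}$, define

$$x_j(g,\epsilon)=\frac{\omega^{j\cdot g}\,i^\epsilon}{\sqrt{2m}},\qquad j\in\mathbb G.$$

The vectors $x_j,\bar x_j$ form an orthonormal basis. Choose distinct positive integers $\nu_j$, and put $\lambda_j=-\nu_j\tau+i$ with $\tau>0$. The matrix

$$B=\sum_j\big(\lambda_jx_jx_j^*+\bar\lambda_j\bar x_jx_j^T\big)$$

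is real and normal. For $a=1,2,3$, let $D_a$ be diagonal with entries $s^{w_a(g,\epsilon)}$. The exponent $w_a$ is zero for $g\notin\Omega$, and otherwise is given by this table.

| | $(\Omega_1,0)$ | $(\Omega_1,1)$ | $(\Omega_2,0)$ | $(\Omega_2,1)$ | $(\Omega_3,0)$ | $(\Omega_3,1)$ |
|---|---|---|---|---|---|---|
| $w_1$ | −3 | 1 | −1 | 0 | 0 | 5 |
| $w_2$ | 4 | 0 | −4 | 0 | −2 | 2 |
| $w_3$ | 1 | 0 | 3 | −1 | −5 | 0 |

Write $w_a^+=\max w_a$ and $w_a^-=-\min w_a$. We will use

$$w_a^\pm\ge3,\qquad w_a^++w_a^-=8,\qquad\frac{6r}{2m}\le\frac{s^{-6}}3. \tag{10}$$

The real admissible matrix

$$A=\operatorname{diag}\big(D_1BD_1^{-1},\ D_2B^TD_2^{-1},\ D_3BD_3^{-1}\big)$$

has order $n=6m$. Its spectral projector for $\lambda_j$ is

$$P_j=\operatorname{diag}\big(D_1x_jx_j^*D_1^{-1},\ D_2\bar x_jx_j^TD_2^{-1},\ D_3x_jx_j^*D_3^{-1}\big),$$

and that for $\bar\lambda_j$ is $\bar P_j$. These projectors do not depend on $\tau$.

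We keep $s$ fixed and let $\tau\to\infty$. Then

$$\log[\lambda_j,\bar\lambda_j]\to\pi,\qquad\log[\lambda_j,\lambda_j,\bar\lambda_j]\to\frac{i\pi}2,\qquad\log[\lambda_j,\bar\lambda_j,\bar\lambda_j]\to-\frac{i\pi}2. \tag{11}$$

Up to the order of the nodes, all other first and second divided differences at the eigenvalues tend to zero. Indeed, either all nodes coincide, or a bounded quantity is divided by a difference of order $\tau$.

*Step 1: the distance.* By (10), $\|D_a^{\pm1}x_j\|_2^2\le\frac43s^{2w_a^\pm-6}$, and hence $\|P_j\|_2\le\frac43s^2$. We have $|\lambda_j+t|\ge1$ for all $t\ge0$, and for each $t$ at most one $j$ has $|t-\nu_j\tau|<\tau/2$. Thus $\|R(t)\|_2\le\frac83s^2+o(1)$ uniformly in $t$. For large $\tau$,

$$\delta(A)^{-1}\le3s^2. \tag{12}$$

*Step 2: the first derivative.* By (9) and (11), $L_{\log}^{(1)}(A,\cdot)$ converges to the map

$$E\mapsto\pi\sum_j(P_jE\bar P_j+\bar P_jEP_j).$$

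This map acts separately on the nine blocks of $E$. On block $(a,b)$ it is

$$E_{ab}\mapsto\pi D_a\,\mathcal P(D_a^{-1}E_{ab}D_b)\,D_b^{-1}.$$

Here $\mathcal P$ is an orthogonal projector for the Frobenius inner product. Its range is spanned by the matrices $yy^*$ if $|a-b|=1$, and by the matrices $yy^T$ otherwise, where $y$ runs over all $x_j$ and $\bar x_j$.

Regard the index set as the group $\mathbb G\times\mathbb Z_2$. By Fourier inversion in $j$, the range of $\mathcal P$ has a basis of $2m$ signed permutation matrices $\Pi$ with disjoint supports. Each is supported on the positions $(\psi(\zeta),\zeta)$, where

$$\psi(\zeta)=\zeta+(h,\epsilon_0)\quad\text{if }|a-b|=1,\qquad\psi(\zeta)=(h,\epsilon_0)-\zeta\quad\text{otherwise},$$

and $(h,\epsilon_0)$ runs over $\mathbb G\times\mathbb Z_2$. The block map is therefore an orthogonal direct sum of the rank-one maps

$$E_{ab}\mapsto\frac{\pi}{2m}\,\langle D_a^{-1}\Pi D_b,\,E_{ab}\rangle\,D_a\Pi D_b^{-1}.$$

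Such a map has norm $\pi\rho_+\rho_-$, where

$$\rho_\pm^2=\frac1{2m}\sum_\zeta s^{\pm2(w_a(\psi(\zeta))-w_b(\zeta))}.$$

Suppose first that $|a-b|\ne1$ or $h\ne0$. By the Sidon properties, at most four indices $\zeta$ have both $\zeta$ and $\psi(\zeta)$ in $\Omega\times\mathbb Z_2$. Using (10),

$$\rho_+^2\le1+\tfrac13s^{2w_a^+-6}+\tfrac13s^{2w_b^--6}+\tfrac29s^{2w_a^++2w_b^--12}\le2s^{2(w_a^++w_b^--6)}.$$

Likewise $\rho_-^2\le2s^{2(w_a^-+w_b^+-6)}$. Hence $\rho_+\rho_-\le2s^4$.

Now let $|a-b|=1$ and $h=0$. The differences $w_a(\psi(\zeta))-w_b(\zeta)$ vanish outside $\Omega\times\mathbb Z_2$. On the six classes of the table they take the following values.

| $(a,b)$ | $\epsilon_0=0$ | $\epsilon_0=1$ |
|---|---|---|
| $(1,2)$ | −7, 1, 3, 0, 2, 3 | −3, −3, 4, −1, 7, −2 |
| $(2,3)$ | 3, 0, −7, 1, 3, 2 | −1, 4, −3, −3, 7, −2 |

Interchanging $a$ and $b$ only negates and reorders these lists. Every list lies in $[-7,3]$ or in $[-3,7]$. By (10), one of $\rho_\pm^2$ is at most $\frac43$ and the other is at most $\frac43s^8$. Again $\rho_+\rho_-\le2s^4$.

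The limiting map thus has norm at most $2\pi s^4$. For large $\tau$,

$$\operatorname{cond}(\log,A)\le7s^4. \tag{13}$$

*Step 3: the second derivative.* Let $E,Z,F$ be the real matrices of Frobenius norm one whose only nonzero blocks are

$$E_{12}=\frac1{\sqrt r}\sum_{g\in\Omega_1}e_{g,0}e_{g,0}^T,\qquad Z_{23}=\frac1{\sqrt r}\sum_{g\in\Omega_2}e_{g,0}e_{g,0}^T,\qquad F_{31}=\frac1{\sqrt r}\sum_{g\in\Omega_3}e_{g,0}e_{g,1}^T.$$

The table of exponents gives

$$D_1^{-1}E_{12}D_2=s^7E_{12},\qquad D_2^{-1}Z_{23}D_3=s^7Z_{23},\qquad D_3^{-1}F_{31}D_1=s^{10}F_{31}.$$

The block structure implies $ZP_{\lambda'}E=0$. By (9), $\operatorname{tr}(FL_{\log}^{(2)}(A,E,Z))$ therefore converges to

$$s^{24}\sum_j\ \sum_{y_1,y_2,y_3\in\{x_j,\bar x_j\}}\gamma(y_1,y_2,y_3)\,(y_1^*E_{12}y_2)(y_2^*Z_{23}y_3)(y_3^*F_{31}y_1).$$

The coefficient $\gamma$ is the corresponding limit of a divided difference. It depends only on which of the $y_a$ are conjugated.

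Consider a pattern in which the $y_a$ are not all equal. One of the three factors is a constant multiple of $\sum_{g\in\Omega_a}\omega^{-2j\cdot g}$. Another is a constant multiple of $\sum_{g'\in\Omega_b}\omega^{2j\cdot g'}$ with $b\ne a$. The third does not depend on $j$. The sum over $j$ vanishes, because $2(g'-g)\ne0$.

If all $y_a=x_j$, the eigenvalues are $\lambda_j,\bar\lambda_j,\lambda_j$, so $\gamma=i\pi/2$. The product of the three factors is then $i\,r^{3/2}/(2m)^3$. The pattern with all $y_a=\bar x_j$ gives the conjugate term. The limit is consequently $-\pi s^{33}/(8m^2)$. For large $\tau$,

$$\|L_{\log}^{(2)}(A,E,Z)\|_F\ge c_0s^9,\qquad c_0=1/4000. \tag{14}$$

*Step 4: the level-2 condition number.* Fix $\tau$ such that (12)–(14) hold, and put $\theta_0=28c_0^{-1}s^{-5}$. By (12), $\eta=\theta_0/\delta(A)\le84c_0^{-1}s^{-3}$. For large $s$ we therefore have $\eta\le\frac12$ and $\sum_{k\ge3}k\eta^{k-1}\le1$. The second series in (8), together with (7), (13) and (14), gives

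$$\|L_{\log}^{(1)}(A+\theta_0Z,E)\|_F\ge\theta_0c_0s^9-7s^4\Big(1+\sum_{k\ge3}k\eta^{k-1}\Big)\ge14s^4.$$

Lemma 12 with $\kappa_0=7s^4$ now provides a real admissible $\widehat A$ with

$$\operatorname{cond}(\log,\widehat A)\le14s^4,\qquad\delta(\widehat A)^{-1}\le6s^2,\qquad\operatorname{cond}^{[2]}(\log,\widehat A)\ge\tfrac14c_0s^9.$$

Since $54s^{12}\le n\le216s^{12}$, both inequalities of the theorem follow. ∎

### 4.2. A complex counterexample

For complex matrices, contributions from different parts of the branch cut can cancel in the first derivative. A very small perturbation can then destroy this cancellation.

**Theorem 14.** *For every $M>0$ there is an admissible $A\in\mathbb C^{4\times4}$ with $\operatorname{cond}(\log,A)=1$ and $\operatorname{cond}^{[2]}(\log,A)\ge M$.*

*Proof.* Let $\xi\ge4$, and define the complementary projectors

$$Q=\begin{bmatrix}1&\xi\\0&0\end{bmatrix},\qquad Q'=I-Q.$$

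For large $\tau$ put

$$a_1=-\tau+1+\frac{i}{\sqrt\tau},\quad b_1=-2\tau-\frac{i}{\sqrt\tau},\quad a_2=-2\tau-1+\frac{i}{\sqrt\tau},\quad b_2=-\tau-\frac{i}{\sqrt\tau},$$

and let $A_0=\operatorname{diag}(a_1Q+b_1Q',\ a_2Q+b_2Q')$. Let $Z=e_2e_1^T$ and $\theta_0=3/\xi^2$.

The eigenvalues of the first block of $A_0+\theta Z$ solve $(\lambda-a_1)(\lambda-b_1)=\theta\xi(a_1-b_1)$. Uniformly for $0\le\theta\le\theta_0$, they are

$$a_1+\theta\xi+O(1/\tau)\qquad\text{and}\qquad b_1-\theta\xi+O(1/\tau).$$

Their imaginary parts keep their signs, so $A_0+\theta Z$ is admissible for large $\tau$. The first block divided by $\tau$ tends to $-Q-2Q'$, so its spectral projectors tend to $Q$ and $Q'$.

The divided difference of $\log$ at the two eigenvalues near $-\tau$ tends to $2\pi i/(1+\theta\xi)$. At the two eigenvalues near $-2\tau$ it tends to $-2\pi i/(1-\theta\xi)$. All other first divided differences tend to zero. By (9), the limit of $L_{\log}^{(1)}(A_0+\theta Z,\cdot)$ annihilates the diagonal blocks and acts on the other two by

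$$E_{12}\mapsto2\pi i\Big(\frac{QE_{12}Q'}{1+\theta\xi}-\frac{Q'E_{12}Q}{1-\theta\xi}\Big),\qquad E_{21}\mapsto2\pi i\Big(\frac{Q'E_{21}Q}{1+\theta\xi}-\frac{QE_{21}Q'}{1-\theta\xi}\Big).$$

At $\theta=0$ these maps reduce to $X\mapsto\pm2\pi i(QX-XQ)$. Their norm is at most $4\pi\sqrt{1+\xi^2}<13\xi$.

At $\theta=\theta_0$, the image of $E_{12}=e_2e_1^T$ has $(1,2)$ entry

$$\frac{4\pi i\,\theta_0\xi^3}{1-\theta_0^2\xi^2},$$

whose modulus is at least $12\pi\xi>26\xi$.

For large $\tau$, Lemma 12 therefore applies with $\kappa_0=13\xi$. It gives $\widehat A$ with

$$\operatorname{cond}(\log,\widehat A)\le26\xi,\qquad\operatorname{cond}^{[2]}(\log,\widehat A)\ge13\xi^3/3.$$

Multiplying a matrix by $c>0$ divides these two quantities by $c$ and $c^2$, respectively. Hence $A=\operatorname{cond}(\log,\widehat A)\,\widehat A$ has condition number $1$ and level-2 condition number at least $\xi/156$. Since $\xi\ge4$ was arbitrary, the theorem follows. ∎

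**Remark 15.** A substitute is available for admissible complex $A$. The matrix $\operatorname{diag}(A,\bar A)$ is unitarily similar to a real matrix, and it has the same distance $\delta$ as $A$. So Theorem 7 and Corollary 8 hold for $A$ if, on their right-hand sides, $n$ is replaced by $2n$ and $\operatorname{cond}(f,A)$ by $\operatorname{cond}(f,\operatorname{diag}(A,\bar A))$. ⋄

## 5. Conclusions

For real admissible matrices and $f\in\mathcal F$, the condition number and the distance to ill-posedness control every Fréchet derivative. The dimension enters only in the second derivative, through a factor of optimal order $n^{1/4}$. For the logarithm and the powers $z^\alpha$ with $0<\alpha<1$, the distance can be eliminated, and the level-2 condition number is bounded by a power of the ordinary one. For the logarithm of a complex matrix no such bound exists.

Two questions remain. The optimal factor in (2) lies between orders $n^{1/12}$ and $n^{1/4}$, and its exact growth is unknown. We also do not know which fractional powers, besides the square root, satisfy a bound like that of Corollary 8 for all admissible complex matrices.
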